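# Existential Rules with Finite Skolem Chase: A Short Route to Weak Acyclicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak acyclicity is the basic syntactic guarantee that the chase of a set of existential rules terminates. Zhang, Zhang and You proved that every normal rule ontology whose Skolem chase is finite on all databases is equivalent to a weakly acyclic one with auxiliary relations. Here "normal" means that database relations are neither derived nor queried. Their proof encodes Skolem terms as tuples, simulates the chase on the codes, and decodes the result. We give a short, self-contained proof that needs no such encoding. All terms up to a fixed height are created in advance, and the original rules look their witnesses up in a table. This reproduces the original chase up to a renaming of nulls. A variant of the construction has size polynomial in the size of the rules and the height bound. Hence, among normal ontologies, model-faithful acyclicity is at most polynomially more succinct than weak acyclicity.

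## Introduction

Existential rules are a common language for data exchange and ontological reasoning. The standard tool for answering queries under such rules is the chase, which completes a database by applying the rules and inventing *nulls* as witnesses for existential quantifiers. The chase may run forever, and query answering is undecidable in general (Beeri and Vardi 1981).

Much work has therefore gone into conditions that force termination. *Weak acyclicity* (WA) (Fagin et al. 2005a) was followed by more liberal conditions, including *super-weak acyclicity* (Marnette 2009), *joint acyclicity* (Krötzsch and Rudolph 2011) and *model-faithful acyclicity* (MFA) (Cuenca Grau et al. 2013). Each of them makes the Skolem chase finite. The main expressiveness theorem of Zhang, Zhang, and You (2015, Theorem 8) shows that no condition of this kind goes beyond WA: every normal rule ontology with finite Skolem chase is equivalent to a weakly acyclic one. That theorem is the subject of this paper.

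The only proof of it that we know is the original one. Following Krötzsch and Rudolph (2011), it writes each Skolem term as a padded tuple of symbols and runs the rules on these tuples. A further group of rules then converts the tuples back into nulls. Marnette (2012) uses a related encoding, which records the shapes of terms in relation symbols, to rewrite terminating rule sets into Datalog; see also (Krötzsch, Marx, and Rudolph 2019). A Datalog rewriting preserves the answers to a given query. It creates no nulls, however, so it does not by itself yield the theorem.

Is an encoding needed at all? It is not, provided that the nulls are created first. A null can be created without knowing whether a rule will ever use it, and this takes no recursion. Our contributions are the following.

1. We prove the theorem at full strength with a translation consisting of three kinds of rules. The original relations keep their arities, and on them the new chase is isomorphic to the old one.
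2. We show that a normal ontology with rule set $\Sigma$, whose chase terms have height at most $d\ge1$, has a weakly acyclic equivalent of size $\mathcal O(d^2\|\Sigma\|^2)$. Zhang, Zhang, and You (2015, Remark 6) asked whether MFA is more succinct than WA. For normal ontologies, it follows that the gap is at most polynomial.

The ingredients are not new. The bound on heights is Marnette's (2009) critical database argument, which we reprove. Replacing a function symbol by a body atom for its graph is known in logic programming as *flattening* (Rouveirol 1994). Tables of function values are built level by level in the decomposition of second-order dependencies by Fagin et al. (2005b, Theorem 8.2), which is the closest precedent for our construction. Layered generation of terms also appears in (Syrjänen 2001; Calì, Gottlob, and Pieris 2010). What we add is the observation that these ideas together prove the theorem directly.

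After the preliminaries, we bound the height of chase terms. We then give the translation and its correctness proof, and finally discuss its size. The appendix concerns only the size bound.

## Preliminaries

**Databases and Instances.** A *schema* is a finite set of relation symbols with arities. *Ground terms* are built from constants and function symbols, and those that are not constants are *nulls*. A *fact* is an atom whose arguments are ground terms, and an *instance* is a set of facts. For a schema $\mathcal D$, a $\mathcal D$-*database* is a finite instance over $\mathcal D$ without nulls. We write $\mathrm{dom}(D)$ for the set of constants in a database $D$, and $I|_{\mathcal R}$ for the set of facts of $I$ over the schema $\mathcal R$.

A *homomorphism* from $I$ to $J$ is a map on ground terms that fixes all constants and sends the facts of $I$ to facts of $J$. Two instances are *homomorphically equivalent* if there are homomorphisms in both directions. This holds in particular if they are *isomorphic*, that is, equal up to a one-to-one renaming of nulls.

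**Existential Rules and Skolem Chase.** A *rule* has the form
$$\varphi(\boldsymbol x,\boldsymbol y)\to\exists\boldsymbol z\,\psi(\boldsymbol x,\boldsymbol z),$$
where the *body* $\varphi$ and the *head* $\psi$ are conjunctions of atoms over constants and variables. We treat conjunctions as sets, and the body may be empty. The tuples $\boldsymbol x$, $\boldsymbol y$ and $\boldsymbol z$ list the variables that occur on both sides, only in the body, and only in the head, respectively. Different rules are tacitly renamed apart.

Each $z\in\boldsymbol z$ has its own *Skolem symbol* $\mathsf f_z$ of arity $|\boldsymbol x|$. A *Skolem assignment* for the rule is a map $h$ from its variables to ground terms such that
$$h(z)=\mathsf f_z(h(\boldsymbol x))\qquad\text{for all }z\in\boldsymbol z.$$
For a database $D$ and a rule set $\Sigma$, the instance $\mathsf{chase}(D,\Sigma)$ is the least one that contains $D$ and is closed in the following sense: for every rule of $\Sigma$ and every Skolem assignment $h$ for it, if the instance contains $h(\varphi)$, then it contains $h(\psi)$. This is the union of the usual stages of the Skolem chase.

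**Rule Ontologies.** We use the notions of Zhang, Zhang, and You (2015). A *rule ontology* $O=(\Sigma,\mathcal D,\mathcal Q)$ consists of a finite nonempty rule set, a database schema and a query schema. The rules may also use auxiliary symbols outside $\mathcal D\cup\mathcal Q$. The ontology $O$

- is *normal* if no symbol of $\mathcal D$ belongs to $\mathcal Q$ or occurs in a rule head;
- has *finite chase* if $\mathsf{chase}(D,\Sigma)$ is finite for every $\mathcal D$-database $D$;
- is *equivalent* to $O^*=(\Sigma^*,\mathcal D,\mathcal Q)$, written $[\![O]\!]\approx[\![O^*]\!]$, if $\mathsf{chase}(D,\Sigma)|_{\mathcal Q}$ and $\mathsf{chase}(D,\Sigma^*)|_{\mathcal Q}$ are homomorphically equivalent for every $\mathcal D$-database $D$.

**Weak Acyclicity.** The nodes of the *dependency graph* of $\Sigma$ are the argument positions of its relation symbols. Consider a rule, a variable $x\in\boldsymbol x$, and a position of $x$ in the body. From this position there is an edge to each position of $x$ in the head, and a *special* edge to each position of an existential variable in the head. An ontology is *weakly acyclic* if no cycle in this graph contains a special edge.

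**More Notations.** We write $\|\Sigma\|$ for the number of symbol occurrences in $\Sigma$, and $C$ for the set of constants in $\Sigma$. The maximum of an empty family is $0$.

## Bounded Heights

The *height* of a ground term is given by $\mathrm{ht}(c)=0$ for a constant $c$, and $\mathrm{ht}(\mathsf f(t_1,\dots,t_k))=1+\max_j\mathrm{ht}(t_j)$.

**Definition 1.** A rule ontology $(\Sigma,\mathcal D,\mathcal Q)$ has *height at most $d$* if, for every $\mathcal D$-database $D$, every term in $\mathsf{chase}(D,\Sigma)$ has height at most $d$.

Finiteness of the chase will be used only through the following fact, due to Marnette (2009).

**Proposition 1.** *Every rule ontology with finite chase has height at most $d$ for some integer $d\ge0$.*

*Proof.* Take a constant $*\notin C$, and let $D^*$ consist of all $\mathcal D$-facts over $C\cup\{*\}$. Let $d$ be the largest height of a term in the finite instance $\mathsf{chase}(D^*,\Sigma)$. Let $g$ replace every constant outside $C$ by $*$, also inside terms. As $g$ fixes $C$ and commutes with the Skolem symbols, the set of facts $\alpha$ with $g(\alpha)\in\mathsf{chase}(D^*,\Sigma)$ is closed under the rules of $\Sigma$. It contains every $\mathcal D$-database $D$, and hence $\mathsf{chase}(D,\Sigma)$. Since $g$ preserves heights, $d$ is as required. $\square$

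## Expressiveness and Succinctness

**From Finite Chase to the WA Class.** The first assertion below is Theorem 8 of Zhang, Zhang, and You (2015).

**Theorem 2.** *Let $O=(\Sigma,\mathcal D,\mathcal Q)$ be a normal rule ontology with finite chase. Then $[\![O]\!]\approx[\![O^*]\!]$ for some weakly acyclic normal rule ontology $O^*=(\Sigma^*,\mathcal D,\mathcal Q)$. Moreover, if $\mathcal R$ consists of the relation symbols of $\Sigma$, $\mathcal D$ and $\mathcal Q$, then $\mathsf{chase}(D,\Sigma^*)|_{\mathcal R}$ is isomorphic to $\mathsf{chase}(D,\Sigma)$ for every $\mathcal D$-database $D$.*

The idea is to tabulate the Skolem functions. Take $d$ from Proposition 1. We use fresh unary symbols $\mathsf T_0,\dots,\mathsf T_d$, where $\mathsf T_i$ will hold the terms of height $i$. For each $k$-ary Skolem symbol $\mathsf f_z$ of $\Sigma$, a fresh $(k+1)$-ary symbol $\mathsf F_z$ will hold its graph. The set $\Sigma^*$ consists of three kinds of rules.

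The first kind collects the constants. For all $c\in C$, all $n$-ary $\mathsf R\in\mathcal D$ and all $1\le j\le n$, take
$$\to\mathsf T_0(c),\qquad\qquad \mathsf R(x_1,\dots,x_n)\to\mathsf T_0(x_j).\tag{1}$$

The second kind fills the tables. For each $k$-ary $\mathsf f_z$ and all integers $i_1,\dots,i_k\ge0$ with $i:=1+\max_j i_j\le d$, take
$$\mathsf T_{i_1}(x_1)\wedge\dots\wedge\mathsf T_{i_k}(x_k)\to\exists w\,\big(\mathsf F_z(x_1,\dots,x_k,w)\wedge\mathsf T_i(w)\big).\tag{2}$$

The third kind looks the witnesses up. For each rule $\varphi(\boldsymbol x,\boldsymbol y)\to\exists\boldsymbol z\,\psi(\boldsymbol x,\boldsymbol z)$ of $\Sigma$, take the following rule, which has no existential variables:
$$\varphi(\boldsymbol x,\boldsymbol y)\wedge\bigwedge_{z\in\boldsymbol z}\mathsf F_z(\boldsymbol x,z)\to\psi(\boldsymbol x,\boldsymbol z).\tag{3}$$

**Example 1.** For comparison, take the ontology in Example 2 of Zhang, Zhang, and You (2015). It has $\mathcal D=\{\mathsf D\}$, $\mathcal Q=\{\mathsf R\}$ and the rules
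$$\begin{aligned}
\mathsf D(x,y)&\to\mathsf R(x,y)\\
\mathsf R(x,x)&\to\exists yz\,\big(\mathsf S(x,y)\wedge\mathsf S(y,z)\big)\\
\mathsf R(x,y)\wedge\mathsf S(x,z)&\to\exists v\,\mathsf R(z,v).
\end{aligned}$$
It is not weakly acyclic, and it has height at most $2$. With $i,j\in\{1,2\}$ and $u\in\{y,z,v\}$, its translation is
$$\begin{aligned}
\mathsf D(x_1,x_2)&\to\mathsf T_0(x_j)\\
\mathsf T_{i-1}(x)&\to\exists w\,\big(\mathsf F_u(x,w)\wedge\mathsf T_i(w)\big)\\
\mathsf D(x,y)&\to\mathsf R(x,y)\\
\mathsf R(x,x)\wedge\mathsf F_y(x,y)\wedge\mathsf F_z(x,z)&\to\mathsf S(x,y)\wedge\mathsf S(y,z)\\
\mathsf R(x,y)\wedge\mathsf S(x,z)\wedge\mathsf F_v(z,v)&\to\mathsf R(z,v).
\end{aligned}$$

*Proof of Theorem 2.* No head in $\Sigma^*$ uses a symbol of $\mathcal D$, so $O^*$ is normal. Give rank $-1$ to the symbols of $\mathcal D$, rank $i$ to $\mathsf T_i$, and rank $d+1$ to all other symbols. In every rule of $\Sigma^*$, each head symbol has at least the rank of each body symbol. For (3) this uses the normality of $O$. The inequality is strict in (2), the only rules with an existential variable. Thus no edge lowers the rank and every special edge raises it, so $O^*$ is weakly acyclic.

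Now fix a $\mathcal D$-database $D$, and put $I=\mathsf{chase}(D,\Sigma)$ and $J=\mathsf{chase}(D,\Sigma^*)$. Let $U_i$ be the set of terms of height $i$ built from $\mathrm{dom}(D)\cup C$ and the symbols $\mathsf f_z$, and let $U=U_0\cup\dots\cup U_d$. By the choice of $d$, every term of $I$ lies in $U$.

We first check that (1) and (2) create exactly one copy of each term in $U$. Write $\mathsf f_z^{i_1\dots i_k}$ for the Skolem symbol of rule (2), let $\pi$ erase all such superscripts from a term, and put $J_i=\{t:\mathsf T_i(t)\in J\}$. We show by induction on $i\le d$ that $\pi$ maps $J_i$ bijectively onto $U_i$. By (1) we have $J_0=U_0$. For $i>0$, only (2) derives $\mathsf T_i$-facts, so
$$J_i=\big\{\mathsf f_z^{i_1\dots i_k}(t_1,\dots,t_k)\;:\;1+\max\nolimits_j i_j=i,\ \ t_j\in J_{i_j}\text{ for all }j\big\},\tag{4}$$
where $\mathsf f_z$ ranges over the Skolem symbols of $\Sigma$. By the induction hypothesis, $\pi(J_i)\subseteq U_i$. Each $\mathsf f_z(s_1,\dots,s_k)\in U_i$ has exactly one preimage in $J_i$: the index $i_j$ must be $\mathrm{ht}(s_j)$, and $t_j$ must be the unique preimage of $s_j$ in $J_{i_j}$. This completes the induction.

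Every term of $J$ lies in some $J_i$, because its constants lie in $J_0$ and its nulls come from (2). As the sets $U_i$ are disjoint, $\pi$ is a one-to-one renaming of the nulls of $J$, and we identify $J$ with $\pi(J)$. Only (2) derives $\mathsf F_z$-facts, so
$$\mathsf F_z(\boldsymbol s,t)\in J\quad\Longleftrightarrow\quad t=\mathsf f_z(\boldsymbol s)\text{ and }t\in U.\tag{5}$$

It remains to show that $J|_{\mathcal R}=I$. Only (3) derives facts over $\mathcal R$. By (5), an assignment $h$ satisfies the $\mathsf F_z$-atoms of (3) exactly when it is a Skolem assignment for the original rule with $h(z)\in U$ for all $z\in\boldsymbol z$. Hence $J|_{\mathcal R}$ is the closure of $D$ under the rules of $\Sigma$ using only these Skolem assignments. In particular, $J|_{\mathcal R}\subseteq I$.

Conversely, let $h$ be any Skolem assignment for a rule of $\Sigma$ with $h(\varphi)\subseteq J|_{\mathcal R}$. Then $h(\varphi)\subseteq I$, so $h(\psi)\subseteq I$, and every $h(z)$ lies in $U$. Therefore $h(\psi)\subseteq J|_{\mathcal R}$. Thus $J|_{\mathcal R}$ is closed under all Skolem assignments, which gives $I\subseteq J|_{\mathcal R}$.

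This proves the isomorphism. Restricting it to $\mathcal Q$ gives $[\![O]\!]\approx[\![O^*]\!]$. $\square$

*Remark* 1. Let $m$ be the largest arity of a Skolem symbol of $\Sigma$. The original translation has six kinds of rules, adds constants for function symbols and padding, and multiplies arities by $\sum_{i=0}^d m^i$. Its verification needs two simulation claims about the codes and a separate argument for the decoding. The translation above adds no constants, and its new relations have arity at most $m+1$. The price is that it creates every term of $U$, used or not, so it is not meant as an evaluation method.

**Succinctness.** There can be $d^k$ rules of the form (2) for a $k$-ary Skolem symbol. Their bodies only compute a maximum, and this can be done one argument at a time.

**Theorem 3.** *Every normal rule ontology $(\Sigma,\mathcal D,\mathcal Q)$ of height at most $d$, where $d\ge1$, is equivalent to a weakly acyclic normal rule ontology $(\Sigma^*,\mathcal D,\mathcal Q)$ with $\|\Sigma^*\|=\mathcal O(d^2\|\Sigma\|^2)$.*

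The proof is in the appendix. To apply the theorem, we use MFA (Cuenca Grau et al. 2013) in its semantic form: no Skolem chase of the rule set contains a term in which a function symbol is nested inside itself.

**Corollary 4.** *Every normal rule ontology whose rule set $\Sigma$ is MFA is equivalent to a weakly acyclic normal rule ontology whose rule set has size $\mathcal O(\|\Sigma\|^4)$.*

*Proof.* No Skolem symbol repeats along a branch of a chase term, and there are at most $\|\Sigma\|$ such symbols. So Theorem 3 applies with $d=\|\Sigma\|$. $\square$

## Concluding Remarks

For normal ontologies with finite Skolem chase, the invention of nulls can be separated from recursion. A non-recursive rule set supplies all the nulls, and rules without existential variables do the rest. This gives a short proof that such ontologies are no more expressive than weakly acyclic ones. It also shows that a superpolynomial gain in succinctness over WA requires terms of superpolynomial height. We have not revisited the complexity bounds, the PTIME characterization or the succinctness hierarchy of Zhang, Zhang, and You (2015). Nor have we tried to optimize the exponent in Corollary 4, and it would be interesting to know whether a translation of linear size exists.

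## References

Beeri, C., and Vardi, M. Y. 1981. The implication problem for data dependencies. In *Proc. ICALP*.

Calì, A.; Gottlob, G.; and Pieris, A. 2010. Query answering under non-guarded rules in Datalog+/-. In *Proc. RR*.

Cuenca Grau, B.; Horrocks, I.; Krötzsch, M.; Kupke, C.; Magka, D.; Motik, B.; and Wang, Z. 2013. Acyclicity notions for existential rules and their application to query answering in ontologies. *J. Artif. Intell. Res.* 47:741–808.

Fagin, R.; Kolaitis, P. G.; Miller, R. J.; and Popa, L. 2005a. Data exchange: Semantics and query answering. *Theor. Comput. Sci.* 336(1):89–124.

Fagin, R.; Kolaitis, P. G.; Popa, L.; and Tan, W.-C. 2005b. Composing schema mappings: Second-order dependencies to the rescue. *ACM Trans. Database Syst.* 30(4):994–1055.

Krötzsch, M.; Marx, M.; and Rudolph, S. 2019. The power of the terminating chase. In *Proc. ICDT*.

Krötzsch, M., and Rudolph, S. 2011. Extending decidable existential rules by joining acyclicity and guardedness. In *Proc. IJCAI*.

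Marnette, B. 2009. Generalized schema-mappings: From termination to tractability. In *Proc. PODS*.

Marnette, B. 2012. Resolution and Datalog rewriting under value invention and equality constraints. arXiv:1212.0254.

Rouveirol, C. 1994. Flattening and saturation: Two representation changes for generalization. *Machine Learning* 14:219–232.

Syrjänen, T. 2001. Omega-restricted logic programs. In *Proc. LPNMR*.

Zhang, H.; Zhang, Y.; and You, J.-H. 2015. Existential rule languages with finite chase: Complexity and expressiveness. In *Proc. AAAI*. Extended version: arXiv:1411.5220.

# Appendix: Detailed Proofs

## Proof of Theorem 3

**Theorem 3.** *Every normal rule ontology $(\Sigma,\mathcal D,\mathcal Q)$ of height at most $d$, where $d\ge1$, is equivalent to a weakly acyclic normal rule ontology $(\Sigma^*,\mathcal D,\mathcal Q)$ with $\|\Sigma^*\|=\mathcal O(d^2\|\Sigma\|^2)$.*

*Proof.* We may assume that every symbol of $\mathcal D$ occurs in $\Sigma$. Any other symbol of $\mathcal D$ can be left out of the translation, since its facts then match no rule body and, by normality, are not facts over $\mathcal Q$.

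Let $m$ be the largest arity of a Skolem symbol of $\Sigma$. For $0\le k\le m$ and $0\le i<d$, let $\mathsf H_{k,i}$ be a fresh $k$-ary symbol. Keep the rules (1) and (3), and replace (2) by
$$\begin{aligned}
&\to\mathsf H_{0,0},\\
\mathsf H_{k-1,i}(\boldsymbol x)\wedge\mathsf T_j(y)&\to\mathsf H_{k,\max(i,j)}(\boldsymbol x,y) &&(1\le k\le m,\ 0\le i,j<d),\\
\mathsf H_{k,i-1}(\boldsymbol x)&\to\exists w\,\big(\mathsf F_z(\boldsymbol x,w)\wedge\mathsf T_i(w)\big) &&(\mathsf f_z\text{ of arity }k,\ 1\le i\le d),
\end{aligned}$$
where the displayed variables in each rule are distinct. The resulting ontology is normal. Give $\mathsf H_{k,i}$ rank $i$ and keep the other ranks. As before, no edge lowers the rank and every special edge raises it, so the ontology is weakly acyclic.

Fix a $\mathcal D$-database, and define $J$ and $J_i$ for the new rule set as in the proof of Theorem 2. By induction on $k$, the fact $\mathsf H_{k,i}(t_1,\dots,t_k)$ belongs to $J$ exactly when there are $i_1,\dots,i_k$ with $\max_j i_j=i$ and $t_j\in J_{i_j}$ for all $j$. Write $\mathsf f_z^{\,i}$ for the Skolem symbol of the last rule above. Then (4) holds with $\mathsf f_z^{\,i}$ in place of $\mathsf f_z^{i_1\dots i_k}$. The argument following (4) applies word for word and gives the equivalence.

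Finally, let $n=\|\Sigma\|$. There are $\mathcal O(n)$ rules of the form (1), each of size $\mathcal O(n)$. The rules (3) add to $\Sigma$ at most $n$ atoms, each of size $\mathcal O(n)$. There are at most $1+md^2+nd$ further rules, each of size $\mathcal O(n)$. Since $m\le n$, the total size is $\mathcal O(d^2n^2)$. $\square$
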